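# A Polynomial-Time Cayley Transform Method for the Inverse Toeplitz Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Landau, any $n$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix. His proof is nonconstructive. We show that such a matrix can be computed to accuracy $\epsilon$ in time polynomial in $n$, $\log(1/\epsilon)$ and the length of the rational input. The algorithm follows a homotopy from a fixed starting point and takes one inexact Cayley transform step at a time. For prescribed eigenvalues in $[-1,1]$, repeated or not, it needs $O(n^{11/2}\log(n/\epsilon))$ outer iterations. The main tool is a uniform estimate of the Jacobian. On an explicit convex cone of Toeplitz matrices, which contains a solution for every list of distinct eigenvalues, the inverse Jacobian has norm at most $(n+1)/2$, however small the eigenvalue gaps are. It follows also that a solution can be selected as a globally Lipschitz function of the spectrum.

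**Keywords.** Inverse eigenvalue problem, Toeplitz matrix, Cayley transform, homotopy, polynomial time

**AMS subject classifications.** 65F18, 15B05, 65H20, 65Y20.

## 1 Introduction

The inverse Toeplitz eigenvalue problem asks for a real symmetric Toeplitz matrix with a given spectrum. It is one of the best known structured inverse eigenvalue problems, see the surveys [3, 4]. Its study goes back to Delsarte and Genin [5], and Landau [10] proved by a topological degree argument that it always has a solution. That argument gives no way of finding one, and tractable computation is described as a remaining challenge in [2]. The aim of this paper is to solve the problem in polynomial time.

We begin with the notation. Throughout, $n\ge3$, since smaller orders are trivial. Let $Z$ be the $n$-by-$n$ down-shift matrix. Put $A_1=I$ and $A_{k+1}=Z^k+(Z^T)^k$ for $1\le k<n$. Then

$$A(\mathbf c)\equiv\sum_{j=1}^n c_jA_j$$

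is the symmetric Toeplitz matrix with first column $\mathbf c$. Let $\boldsymbol\lambda(\mathbf c)$ be the vector of its eigenvalues in nondecreasing order. Given $\boldsymbol\lambda^*$ in

$$\mathcal W\equiv\{\boldsymbol\lambda\in\mathbb R^n:\lambda_1\le\cdots\le\lambda_n\},$$

we seek $\mathbf c$ with $\boldsymbol\lambda(\mathbf c)=\boldsymbol\lambda^*$. We write $g(\boldsymbol\lambda)\equiv\min_i(\lambda_{i+1}-\lambda_i)$ for the smallest gap, $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. If $A(\mathbf c)$ has distinct eigenvalues and orthonormal eigenvectors $\mathbf q_1,\dots,\mathbf q_n$, then the Jacobian of $\boldsymbol\lambda(\mathbf c)$ is

$$[J(\mathbf c)]_{ij}=\mathbf q_i^TA_j\mathbf q_i,\qquad 1\le i,j\le n. \tag{1}$$

Many numerical methods have been proposed. Laurie [11, 12] and Trench [19] developed Newton-type iterations and strategies for starting them, and Li [13] studied an optimization method. Diele and Sgura [6] analyzed an isospectral flow of Chu [3] and proved its convergence for $n=3$. Semidefinite relaxations were tested in [2].

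Our starting point is the Cayley transform method of Friedland, Nocedal and Overton [7], in the inexact form of Bai, Chan and Morini [1]. The theorem in [1] has three hypotheses: the prescribed eigenvalues are distinct, the Jacobian at a solution is nonsingular, and the initial guess is close enough to that solution. A local theory for multiple eigenvalues is given in [17]. The backtracking version in [14] converges for distinct eigenvalues if its iterates accumulate at a point with nonsingular Jacobian. The authors of [1] suggest obtaining the initial guess from a homotopy, with their method as the corrector. To justify this, one needs a path along which the Jacobian stays quantitatively nonsingular.

We show that for the Toeplitz problem such a path always exists, so that all three hypotheses can be dropped. Our results are the following.

- There is an explicit open convex cone $\mathcal K$ of symmetric Toeplitz matrices with distinct eigenvalues on which $\|J(\mathbf c)^{-1}\|\le(n+1)/2$ (Theorem 1).
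- Every $\boldsymbol\lambda\in\mathcal W$ is the spectrum of a matrix $T(\boldsymbol\lambda)$ in the closure of $\mathcal K$, and $\|T(\boldsymbol\lambda)-T(\boldsymbol\mu)\|_F\le n^{3/2}\|\boldsymbol\lambda-\boldsymbol\mu\|$ (Theorem 2).
- For every $\boldsymbol\lambda^*\in\mathcal W\cap[-1,1]^n$, our iterates are within $\epsilon$ of $T(\boldsymbol\lambda^*)$ after $O(n^{11/2}\log(n/\epsilon))$ steps (Theorem 3). If the eigenvalues are distinct and the longest admissible steps are taken, the final convergence is superlinear (Theorem 4).
- For rational data, the method runs in polynomial time in the bit model (Theorem 5).

We know of no earlier algorithm for this problem with a running time polynomial in $n$ and $\log(1/\epsilon)$. Our proofs do not use Landau's theorem. We do follow his plan of working in a region of Toeplitz matrices whose boundary consists of matrices with multiple eigenvalues. The exponents we obtain are worst-case bounds, and we do not claim that they are optimal.

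The rest of the paper has five sections. We review the Cayley step in §2 and state our method in §3. The Jacobian is estimated in §4, and convergence is analyzed in §5. In §6 we test the estimates on two examples.

## 2 The Cayley Transform Method

Here we describe one step of the method of [1, 7]. Let $\boldsymbol\lambda\in\mathcal W$ with $g(\boldsymbol\lambda)>0$, and let $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$. The step improves an orthogonal matrix $P=[\mathbf p_1,\dots,\mathbf p_n]$ of approximate eigenvectors without solving any eigenvalue problem.

**Algorithm I: Inexact Cayley Step**

1. *Form $[J_P]_{ij}=\mathbf p_i^TA_j\mathbf p_i$ for $1\le i,j\le n$.*
2. *Compute $\mathbf c^+$ from the approximate Jacobian equation, with a residual $\mathbf r$:*
$$J_P\mathbf c^+=\boldsymbol\lambda+\mathbf r. \tag{2}$$
3. *Form the skew-symmetric matrix $Y$ with $[Y]_{ij}=\mathbf p_i^TA(\mathbf c^+)\mathbf p_j/(\lambda_j-\lambda_i)$ for $i\ne j$.*
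4. *Set $P^+=PU$, where $U=(I+\frac12Y)(I-\frac12Y)^{-1}$.*

The matrix $U$ is orthogonal, and hence so is $P^+$. For any $\mathbf x$, the vector $J_P\mathbf x$ is the diagonal of $P^TA(\mathbf x)P$. Thus Steps 2 and 3 amount to

$$P^TA(\mathbf c^+)P=\Lambda+(Y\Lambda-\Lambda Y)+\operatorname{diag}(\mathbf r). \tag{3}$$

With Gaussian elimination for the linear systems, a step costs $O(n^3)$ operations.

## 3 The Cayley Transform Continuation Method

By scaling, we may assume that $\boldsymbol\lambda^*\in\mathcal W\cap[-1,1]^n$. We start from the tridiagonal matrix $A_2$, whose eigenpairs are known. We then move the target spectrum towards $\boldsymbol\lambda^*$, each time by a fraction of its current smallest gap. As in short-step path following for linear programming [16], one correction is made after each move. Fix $\beta\in(1,2]$ and put

$$\omega=n^{3/2},\qquad \theta=\frac1{100\,\omega^2},\qquad \nu=\frac1{50\,n^{11/2}}.$$

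**Algorithm II: Cayley Transform Continuation Method**

1. *Set $\mathbf c^0=(0,1,0,\dots,0)^T$ and*
$$\lambda_i^0=-2\cos\frac{i\pi}{n+1},\qquad [P_0]_{ji}=(-1)^j\sqrt{\frac2{n+1}}\,\sin\frac{ij\pi}{n+1}.$$
2. *For $k=0,1,2,\dots$, do:*

   (a) *Choose $t_k\in[\nu,1]$ such that*
   $$t_k\|\boldsymbol\lambda^*-\boldsymbol\lambda^k\|\le\theta\, g(\boldsymbol\lambda^k). \tag{4}$$
   *Set $\boldsymbol\lambda^{k+1}=\boldsymbol\lambda^k+t_k(\boldsymbol\lambda^*-\boldsymbol\lambda^k)$ and $\Lambda_{k+1}=\operatorname{diag}(\boldsymbol\lambda^{k+1})$.*

   (b) *Compute $\sigma_k=\|P_k^TA(\mathbf c^k)P_k-\Lambda_{k+1}\|_F$.*

   (c) *Obtain $\mathbf c^{k+1}$ and $P_{k+1}$ by applying Algorithm I to $P_k$ and $\boldsymbol\lambda^{k+1}$, with*
   $$\|\mathbf r^k\|\le\min\{\sigma_k/4,\ \sigma_k^\beta\}. \tag{5}$$

The choice $t_k=\nu$ is always admissible. Indeed, $\boldsymbol\lambda^k=\tau_k\boldsymbol\lambda^0+(1-\tau_k)\boldsymbol\lambda^*$ with $\tau_k=\prod_{j<k}(1-t_j)$, and

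$$g(\boldsymbol\lambda^0)=4\sin\frac{3\pi}{2n+2}\,\sin\frac{\pi}{2n+2}\ge\frac{12}{(n+1)^2}\ge\frac6{n^2}.$$

Therefore

$$g(\boldsymbol\lambda^k)\ge6\tau_k/n^2,\qquad\|\boldsymbol\lambda^*-\boldsymbol\lambda^k\|\le3\sqrt n\,\tau_k, \tag{6}$$

and (4) holds for $t_k=\nu$ because $3\sqrt n\,\nu=6\theta/n^2$. Condition (4) also gives

$$g(\boldsymbol\lambda^{k+1})\ge(1-2\theta)\,g(\boldsymbol\lambda^k). \tag{7}$$

So every $\boldsymbol\lambda^k$ has distinct entries, even if $\boldsymbol\lambda^*$ does not. What remains to be shown is that the systems (2) stay well conditioned all the way to $\boldsymbol\lambda^*$.

## 4 Analysis of the Jacobian

Let $R$ be the exchange matrix, which reverses the order of the coordinates. Then $RZR=Z^T$, and $R$ commutes with every symmetric Toeplitz matrix. A vector $\mathbf v$ is called even if $R\mathbf v=\mathbf v$ and odd if $R\mathbf v=-\mathbf v$. We give $\mathbb R^{n\times n}$ the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and consider the subspace

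$$\mathcal X\equiv\{X:\ X=X^T,\ RXR=-X\}.$$

It is spanned by the matrices $\mathbf u\mathbf v^T+\mathbf v\mathbf u^T$ with $\mathbf u$ even and $\mathbf v$ odd, and its dimension is $\lfloor n^2/4\rfloor$.

Since $Z$ is nilpotent, the displacement operator $H\mapsto H-ZHZ^T$ of [9] is invertible. Hence we can define a linear operator $\mathcal C$ on $\mathbb R^{n\times n}$ by

$$\mathcal C(H-ZHZ^T)=ZH-HZ^T. \tag{8}$$

For $X\in\mathcal X$ and a symmetric matrix $D$ commuting with $R$, put

$$\mathcal JX\equiv R\,\mathcal C(X),\qquad \Delta_DX\equiv R(DX-XD).$$

The operator $\Delta_D$ maps $\mathcal X$ into itself and is symmetric. If two such matrices $D$ and $T$ commute, then so do $\Delta_D$ and $\Delta_T$.

### 4.1 Preliminary Lemmas

Let $R'$ and $Z'$ be the exchange and shift matrices of order $n-1$. Let $\mathcal S$ be the space of symmetric matrices of order $n-1$ that commute with $R'$. Let $F$ consist of the first $n-1$ columns of $I$, and let $G=ZF$ consist of the last $n-1$ columns. Then $RF=GR'$ and $RG=FR'$.

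**Lemma 1** *The map $\Psi(S)\equiv FSF^T-GSG^T$ is an isomorphism of $\mathcal S$ onto $\mathcal X$, and $\mathcal J\Psi(S)=\Psi(R'S)$. In particular, $\mathcal J$ maps $\mathcal X$ into itself and $\mathcal J^2$ is the identity.*

**Proof:** The matrix $\Psi(S)$ is symmetric, and conjugation by $R$ interchanges its two terms. So $\Psi(S)\in\mathcal X$. The map $\Psi$ is injective because $\Psi(S)$ is the displacement of $FSF^T$. Splitting $\mathbb R^{n-1}$ into even and odd vectors gives $\dim\mathcal S=\lfloor n^2/4\rfloor$, so $\Psi$ is onto. By (8),

$$\mathcal C(\Psi(S))=GSF^T-FSG^T. \tag{9}$$

Multiplying on the left by $R$ gives $\Psi(R'S)$, and $R'S\in\mathcal S$. □

For a symmetric Toeplitz matrix $T$, we now define an operator on $\mathcal X$ by

$$\mathcal H_T\equiv\Delta_T\mathcal J,\qquad\text{that is,}\qquad \mathcal H_TX=T\,\mathcal C(X)-\mathcal C(X)\,T .$$

**Lemma 2** *The operator $\mathcal H_T$ is symmetric for every symmetric Toeplitz matrix $T$. It is positive definite for $T=A_2$.*

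**Proof:** As $T$ is Toeplitz, $F^TTF=G^TTG$. Call this matrix $T_0$, and put

$$T_1=F^TTG+G^TTF,\qquad N=F^TG+G^TF=Z'+Z'^T.$$

All three matrices are symmetric. Since (9) is skew-symmetric, for $S,\tilde S\in\mathcal S$ we have

$$
\begin{aligned}
\langle\Psi(S),\mathcal H_T\Psi(\tilde S)\rangle&=2\operatorname{tr}\big[(FSF^T-GSG^T)\,T\,(G\tilde SF^T-F\tilde SG^T)\big]\\
&=2\operatorname{tr}(ST_1\tilde S)-2\operatorname{tr}(ST_0\tilde SN).
\end{aligned}\tag{10}
$$

Transposing inside the traces shows that (10) is symmetric in $S$ and $\tilde S$.

For $T=A_2$ we have $T_0=N$ and $T_1=N^2+\mathbf e_1\mathbf e_1^T+\mathbf e_{n-1}\mathbf e_{n-1}^T$, where $\mathbf e_j$ is the $j$th unit vector. With $\tilde S=S$, the value of (10) is then

$$\|NS-SN\|_F^2+2\|S\mathbf e_1\|^2+2\|S\mathbf e_{n-1}\|^2.$$

If this is zero, then $SN^j\mathbf e_1=N^jS\mathbf e_1=\mathbf 0$ for all $j$. The vectors $N^j\mathbf e_1$ span $\mathbb R^{n-1}$, so $S=O$. □

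**Definition 1** *We denote by $\mathcal K$ the set of real symmetric Toeplitz matrices $T$ for which $\mathcal H_T$ is positive definite.*

Since $\mathcal H_T$ is linear in $T$, the set $\mathcal K$ is an open convex cone, and it contains $A_2$. If $T$ is generated by an even function $f$, then (10) with $\tilde S=S$ is a positive multiple of

$$\iint_{[-\pi,\pi]^2}(f(x)-f(y))(\cos x-\cos y)\Big|\sum_{j,l}[S]_{jl}\,e^{\mathrm i(jx+ly)}\Big|^2dx\,dy.$$

Thus Definition 1 is a finite-dimensional relative of the monotonicity of $f$ that underlies Trench's interlacing theorem [18]. We will not need this integral.

**Lemma 3** *The operator $\mathcal H_T$ is singular if and only if $T$ has a multiple eigenvalue.*

**Proof:** Take an eigenbasis of $T$ made of even and odd vectors. If $\mathbf u$ is even with eigenvalue $\lambda$ and $\mathbf v$ is odd with eigenvalue $\mu$, then $\mathbf u\mathbf v^T+\mathbf v\mathbf u^T$ is an eigenvector of $\Delta_T$ with eigenvalue $\lambda-\mu$. These matrices form a basis of $\mathcal X$. Hence $\mathcal H_T$ is singular exactly when some eigenspace of $T$ contains vectors of both parities.

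It remains to show that every eigenspace $\mathcal V$ of dimension at least two does so. This fact is from [5], and we include a proof. Suppose that $\mathcal V$ has only one parity, and let $\lambda$ be its eigenvalue. For $\mathbf v\in\mathcal V$ with $v_1=0$, the Toeplitz structure gives

$$(T-\lambda I)Z^T\mathbf v=\gamma(\mathbf v)\,\mathbf e_n$$

with a linear functional $\gamma$. If some $\mathbf w\in\mathcal V$ has $w_n\ne0$, then multiplying by $\mathbf w^T$ shows that $\gamma=0$. Otherwise every $\mathbf v\in\mathcal V$ has $v_1=\pm v_n=0$, so $\gamma$ is defined on all of $\mathcal V$ and has a nontrivial kernel. In both cases there is a nonzero $\mathbf v\in\mathcal V$ with $v_1=0$ and $Z^T\mathbf v\in\mathcal V$. The supports of these two vectors differ by a shift, so they cannot both be symmetric about the midpoint. This is a contradiction. □

The next identity is the central computation of the paper. It does not involve $T$.

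**Lemma 4** *Let $D$ be symmetric and commute with $R$. Let $\delta_k=\operatorname{tr}(DZ^k)$ be the sum of its $k$th diagonal, so that $\delta_k=0$ for $k\ge n$. Then, with the traces on the left taken over $\mathcal X$,*

$$\operatorname{tr}\big[(\Delta_D\mathcal J)^2\big]-\operatorname{tr}\big[\Delta_D^2\big]=\frac12\sum_{k\ge1}k(\delta_{k-1}-\delta_{k+1})^2-\frac n2\big[\operatorname{tr}(D^2)-\operatorname{tr}(DZDZ)\big]. \tag{11}$$

**Proof:** Write $M_1\otimes M_2$ for the operator $X\mapsto M_1XM_2^T$ on $\mathbb R^{n\times n}$. Its trace is $\operatorname{tr}M_1\operatorname{tr}M_2$. Put

$$\mathcal D=D\otimes I-I\otimes D,\qquad\Pi=R\otimes R,\qquad\Theta X=X^T.$$

By (8),

$$\mathcal C=(Z\otimes I-I\otimes Z)\sum_{k\ge0}Z^k\otimes Z^k=\sum_{a\ge0}Z^a\otimes\Phi_a,$$

where $\Phi_0=-Z$ and $\Phi_a=Z^{a-1}-Z^{a+1}$ for $a\ge1$. The operator $\mathcal L=(\mathcal D\mathcal C)^2-\mathcal D^2$ leaves $\mathcal X$ invariant and equals $(\Delta_D\mathcal J)^2-\Delta_D^2$ there. The orthogonal projection onto $\mathcal X$ is $\frac14(1+\Theta)(1-\Pi)$. So the left side of (11) is

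$$\tfrac14\big[\operatorname{tr}\mathcal L-\operatorname{tr}(\mathcal L\Pi)+\operatorname{tr}(\mathcal L\Theta)-\operatorname{tr}(\mathcal L\Theta\Pi)\big]. \tag{12}$$

We show that only the first term survives, and we evaluate it.

*The last two terms.* Let $\Gamma$ be $\Theta$ or $\Theta\Pi$. It is symmetric, commutes with $\Pi$ and anticommutes with $\mathcal D$. Cyclic permutation gives $\operatorname{tr}(\mathcal D^2\Gamma)=-\operatorname{tr}(\mathcal D^2\Gamma)$, so this trace is zero. Next, $\mathcal D$ is symmetric and commutes with $\Pi$, while $\mathcal C^T=\Pi\mathcal C\Pi$. Transposing, and then permuting cyclically, we get

$$\operatorname{tr}(\mathcal D\mathcal C\mathcal D\mathcal C\Gamma)=\operatorname{tr}(\Gamma\mathcal C\mathcal D\mathcal C\mathcal D)=\operatorname{tr}(\mathcal D\Gamma\mathcal C\mathcal D\mathcal C)=-\operatorname{tr}(\mathcal D\mathcal C\mathcal D\mathcal C\Gamma).$$

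Hence $\operatorname{tr}(\mathcal L\Gamma)=0$.

*The first term.* Conjugation by $\Theta$ interchanges the tensor factors and changes the signs of $\mathcal C$ and $\mathcal D$. So for $E=I$ or $E=R$, the two summands of the leftmost $\mathcal D$ contribute equally to the following trace:

$$\operatorname{tr}\big[(\mathcal D\mathcal C)^2(E\otimes E)\big]=2\sum_{a,b\ge0}\operatorname{tr}(DZ^aDZ^bE)\operatorname{tr}(\Phi_a\Phi_bE)-2\sum_{a,b\ge0}\operatorname{tr}(DZ^{a+b}E)\operatorname{tr}(\Phi_aD\Phi_bE). \tag{13}$$

Take $E=I$. Then $\operatorname{tr}(\Phi_a\Phi_b)$ is $n$ for $a=b=1$ and zero otherwise, so the first sum is $n\operatorname{tr}(DZDZ)$. Also,

$$\sum_{a+b=k}\Phi_a\Phi_b=(k-1)Z^{k-2}-2kZ^k+(k+1)Z^{k+2},$$

where the first term is omitted for $k<2$. Hence the second sum in (13) is

$$2\sum_{k\ge1}k(\delta_{k-1}\delta_{k+1}-\delta_k^2)=\delta_0^2-\sum_{k\ge1}k(\delta_{k-1}-\delta_{k+1})^2.$$

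Since $\operatorname{tr}(\mathcal D^2)=2n\operatorname{tr}(D^2)-2\delta_0^2$, we find that $\frac14\operatorname{tr}\mathcal L$ equals the right side of (11).

*The second term.* Take $E=R$ in (13), and put

$$\eta_k=\operatorname{tr}(DZ^kR),\qquad \xi=\sum_{k=0}^{n-1}\eta_k(\delta_{n+1-k}-\delta_{n-1-k}).$$

From $ZRZ=R-\mathbf e_1\mathbf e_n^T$ we have, for any matrix $H$ and $a,b\ge0$,

$$\operatorname{tr}(Z^aHZ^bR)-\operatorname{tr}(Z^{a+1}HZ^{b+1}R)=\mathbf e_n^TZ^aHZ^b\mathbf e_1. \tag{14}$$

With $H=I$, this says that $\operatorname{tr}((Z^s-Z^{s+2})R)$ is $1$ for $s=n-1$ and $0$ otherwise. In the first sum of (13), only indices $a,b\le n-1$ matter. For these, it follows that $\operatorname{tr}(\Phi_a\Phi_bR)$ equals $\operatorname{tr}R$ if $a=b=0$, equals $1$ if $a+b=n+1$, equals $-1$ if $a+b=n-1$, and is zero otherwise. For $s\ge n-1$, the $(i,j)$ entry of $\sum_{a+b=s}Z^aDZ^b$ is the sum of the whole $(s-i+j)$th diagonal of $D$. In other words,

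$$\sum_{a+b=s}Z^aDZ^b=\sum_{k=0}^{n-1}\delta_{s-k}Z^k.$$

Thus the first sum in (13) is $\operatorname{tr}(D^2R)\operatorname{tr}R+\xi$.

For the second sum, let $h_{a,b}=\operatorname{tr}(Z^aDZ^bR)$. By (14),

$$\sum_{a+b=s}(h_{a,b}-h_{a+1,b+1})=\delta_{n-1-s},\qquad -1\le s\le n-1,$$

where the sum is empty for $s=-1$. Expanding $\Phi_a$ and $\Phi_b$, we obtain for $1\le k\le n-1$

$$
\begin{aligned}
\sum_{a+b=k}\operatorname{tr}(\Phi_aD\Phi_bR)&=\sum_{a+b=k-2}(h_{a,b}-h_{a+1,b+1})-\sum_{a+b=k}(h_{a,b}-h_{a+1,b+1})\\
&=\delta_{n+1-k}-\delta_{n-1-k}.
\end{aligned}
$$

For $k=0$ the left side is $h_{1,1}=\eta_0-\delta_{n-1}$. So the second sum in (13) is $\eta_0^2+\xi$. The two copies of $\xi$ cancel, and

$$\operatorname{tr}\big[(\mathcal D\mathcal C)^2\Pi\big]=2\operatorname{tr}(D^2R)\operatorname{tr}R-2\eta_0^2=\operatorname{tr}(\mathcal D^2\Pi).$$

Hence $\operatorname{tr}(\mathcal L\Pi)=0$, and (11) follows from (12). □

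### 4.2 A Uniform Bound for the Inverse Jacobian

If $D$ commutes with a matrix in $\mathcal K$, the left side of (11) turns out to be nonnegative. Then $D$ is controlled by its $n$ diagonal sums, and this is the estimate we need.

**Theorem 1** *Let $A(\mathbf c)\in\mathcal K$. Then $A(\mathbf c)$ has distinct eigenvalues, $J(\mathbf c)$ is nonsingular, and*

$$\|J(\mathbf c)^{-1}\|\le\frac{n+1}2. \tag{15}$$

*Moreover,*

$$\|A(\mathbf x)\|_F\le\omega\|J(\mathbf c)\mathbf x\|\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{16}$$

**Proof:** Let $T=A(\mathbf c)$. By Lemma 3 its eigenvalues are distinct, so each eigenvector $\mathbf q_i$ is even or odd. Given $\mathbf d\in\mathbb R^n$, put $D=\sum_id_i\mathbf q_i\mathbf q_i^T$. This matrix commutes with $R$ and with $T$.

Give $\mathcal X$ the inner product $\langle X,\mathcal H_T\tilde X\rangle$. Since $\Delta_D$ is symmetric and commutes with the invertible operator $\Delta_T$, its adjoint in this inner product is

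$$\Delta_D^\dagger=\mathcal H_T^{-1}\Delta_D\mathcal H_T=\mathcal J\Delta_T^{-1}\Delta_D\Delta_T\mathcal J=\mathcal J\Delta_D\mathcal J.$$

Any operator $L$ on a Euclidean space satisfies $\operatorname{tr}(LL^\dagger)\ge\operatorname{tr}(L^2)$, because the difference is half the squared Hilbert–Schmidt norm of $L-L^\dagger$. Taking $L=\Delta_D$ and using Lemma 4, we get

$$n\big[\operatorname{tr}(D^2)-\operatorname{tr}(DZDZ)\big]\le\sum_{k\ge1}k(\delta_{k-1}-\delta_{k+1})^2. \tag{17}$$

We estimate the two sides. By (1), the $j$th entry of $J(\mathbf c)^T\mathbf d$ is $\operatorname{tr}(DA_j)$, so

$$J(\mathbf c)^T\mathbf d=(\delta_0,2\delta_1,\dots,2\delta_{n-1})^T.$$

The right side of (17) is therefore at most

$$2\sum_{k\ge1}k(\delta_{k-1}^2+\delta_{k+1}^2)=2\delta_0^2+4\sum_{k=1}^{n-1}k\delta_k^2\le n\|J(\mathbf c)^T\mathbf d\|^2.$$

On the left, $\operatorname{tr}(DZDZ)=\sum_{i,j}[D]_{ij}[D]_{i-1,j+1}$ is the sum of the products of neighboring entries along the antidiagonals of $D$. Each antidiagonal has length at most $n$, and the largest eigenvalue of $\frac12A_2$ is $\cos\frac\pi{n+1}$. Hence

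$$\operatorname{tr}(D^2)-\operatorname{tr}(DZDZ)\ge\Big(1-\cos\frac\pi{n+1}\Big)\|D\|_F^2=2\sin^2\frac{\pi}{2n+2}\,\|\mathbf d\|^2\ge\frac{4\|\mathbf d\|^2}{(n+1)^2}.$$

Here we used $\sin x\ge2\sqrt2\,x/\pi$ on $[0,\pi/4]$. Thus $\|\mathbf d\|\le\frac{n+1}2\|J(\mathbf c)^T\mathbf d\|$ for every $\mathbf d$, which is (15).

Finally, $\|A(\mathbf x)\|_F\le\sqrt{2n}\,\|\mathbf x\|$, and $\sqrt{2n}\,(n+1)/2\le n^{3/2}$ for $n\ge3$. This gives (16). □

We can now construct the path that Algorithm II follows.

**Theorem 2** *There is a map $\boldsymbol\lambda\mapsto T(\boldsymbol\lambda)$ from $\mathcal W$ to the closure of $\mathcal K$ such that $T(\boldsymbol\lambda)$ has spectrum $\boldsymbol\lambda$ and*

$$\|T(\boldsymbol\lambda)-T(\boldsymbol\mu)\|_F\le\omega\|\boldsymbol\lambda-\boldsymbol\mu\|,\qquad\boldsymbol\lambda,\boldsymbol\mu\in\mathcal W. \tag{18}$$

*Moreover, $T(\boldsymbol\lambda^0)=A_2$, and $T(\boldsymbol\lambda)\in\mathcal K$ whenever $g(\boldsymbol\lambda)>0$.*

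**Proof:** By Theorem 1, the eigenvalue map is a local diffeomorphism from $\mathcal K$ to the interior $\mathcal W^\circ$ of $\mathcal W$. We claim that it is proper. Let $T_j\in\mathcal K$ have spectra converging to a point of $\mathcal W^\circ$. The sequence is bounded, because $\|T_j\|_F$ is the norm of the spectrum. At a limit point $T$, the operator $\mathcal H_T$ is positive semidefinite, and it is nonsingular by Lemma 3. So $T\in\mathcal K$, as claimed.

A proper local diffeomorphism between connected manifolds is a covering map. Both $\mathcal K$ and $\mathcal W^\circ$ are nonempty and convex, so this covering is a diffeomorphism. Let $T(\boldsymbol\lambda)$ be its inverse. Then $T(\boldsymbol\lambda^0)=A_2$ by Lemma 2.

By (16), the derivative of $T(\boldsymbol\lambda)$ is bounded by $\omega$. Integrating along segments gives (18) on $\mathcal W^\circ$. The map therefore extends continuously to $\mathcal W$. The extension satisfies (18), and it has the required spectrum by continuity of the eigenvalues. □

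## 5 Convergence Analysis

We measure the quality of an approximate eigenvector matrix by a residual, rather than by its distance from the exact eigenvector matrix as in [1]. The size of the region of fast convergence is then proportional to the smallest gap. This is what makes the number of steps logarithmic in $1/\epsilon$.

### 5.1 Preliminary Lemmas

In this subsection $\boldsymbol\lambda\in\mathcal W$, $g=g(\boldsymbol\lambda)>0$ and $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$. We write $\operatorname{dg}(B)$ for the vector of diagonal entries of $B$.

**Lemma 5** *Let $\Lambda+B$ be symmetric with spectrum $\boldsymbol\lambda$. Then $\Lambda+B=V\Lambda V^T$ for an orthogonal matrix $V$ with*

$$\|V-I\|\le\sqrt2\,\|B\|_F/g,\qquad\|\operatorname{dg}(B)\|\le\|V-I\|\,\|B\|_F.$$

**Proof:** Choose the signs of the columns of $V$ so that $[V]_{ii}\ge0$. From $BV=V\Lambda-\Lambda V$ we get $\sum_{i\ne j}[V]_{ij}^2\le\|B\|_F^2/g^2$. Hence

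$$\|V-I\|_F^2=2\sum_i(1-[V]_{ii})\le2\sum_i(1-[V]_{ii}^2)\le2\|B\|_F^2/g^2.$$

The same equation shows that $\operatorname{dg}(BV)=\mathbf 0$. So $\operatorname{dg}(B)=\operatorname{dg}(B(I-V))$, which gives the second bound. □

**Lemma 6** *Let $Y$ be skew-symmetric, $U=(I+\frac12Y)(I-\frac12Y)^{-1}$ and $W=Y\Lambda-\Lambda Y$. Then*

$$\|U\Lambda U^T-\Lambda-W\|_F\le\|W\|_F^2/g.$$

**Proof:** Let $M=(I-\frac12Y)^{-1}$. Since

$$(I+\tfrac12Y)\Lambda(I-\tfrac12Y)-(I-\tfrac12Y)\Lambda(I+\tfrac12Y)=W,$$

we have $U\Lambda U^T-\Lambda=MWM^T$. Now $\|M\|\le1$ and $\|M-I\|\le\frac12\|Y\|$, so $\|MWM^T-W\|_F\le\|Y\|\,\|W\|_F$. Finally, $\|Y\|\le\|Y\|_F\le\|W\|_F/g$. □

Next we combine these lemmas with Theorem 1 to analyze a single step.

**Lemma 7** *Let $P$ be orthogonal, $\mathbf c\in\mathbb R^n$ and $T=T(\boldsymbol\lambda)$. Suppose that*

$$\sigma\equiv\|P^TA(\mathbf c)P-\Lambda\|_F\le2.01\,\theta g,\qquad b\equiv\|P^TTP-\Lambda\|_F\le4.01\,\omega\theta g. \tag{19}$$

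*Then $J_P$ is nonsingular and $\|J_P^{-1}\|\le2\omega$. If $\|\mathbf r\|\le\sigma/4$, the output of Algorithm I satisfies*

$$\|A(\mathbf c^+)-A(\mathbf c)\|_F\le\tfrac52\omega\sigma, \tag{20}$$

$$\|(P^+)^TA(\mathbf c^+)P^+-\Lambda\|_F\le\|\mathbf r\|+9\omega^2\sigma^2/g\le0.44\,\sigma, \tag{21}$$

$$\|A(\mathbf c^+)-T\|_F\le\tfrac12\omega\sigma+\tfrac18b. \tag{22}$$

**Proof:** Apply Lemma 5 to $B=P^TTP-\Lambda$. Then $PV$ is an eigenvector matrix of $T$, and by (19),

$$2\omega\|V-I\|\le2\sqrt2\cdot4.01/100<1/8. \tag{23}$$

Since $T\in\mathcal K$, inequality (16) gives, for every $\mathbf x$,

$$\|A(\mathbf x)\|_F\le\omega\|\operatorname{dg}(V^TP^TA(\mathbf x)PV)\|\le\omega\|J_P\mathbf x\|+2\omega\|V-I\|\,\|A(\mathbf x)\|_F.$$

Hence

$$\|\mathbf x\|\le\|A(\mathbf x)\|_F\le2\omega\|J_P\mathbf x\|. \tag{24}$$

This proves the first assertion. By (2), $\|J_P(\mathbf c^+-\mathbf c)\|\le\sigma+\|\mathbf r\|$, so (24) also gives (20).

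The matrix $W=Y\Lambda-\Lambda Y$ is the off-diagonal part of $P^TA(\mathbf c^+)P$. Thus $\|W\|_F\le\sigma+\frac52\omega\sigma\le3\omega\sigma$. By (3), the left side of (21) equals

$$\|\Lambda+W+\operatorname{diag}(\mathbf r)-U\Lambda U^T\|_F.$$

Lemma 6 gives the first inequality in (21). The second holds because $9\omega^2\sigma/g\le0.181$.

Finally, the diagonal of $P^T(A(\mathbf c^+)-T)P$ is $\mathbf r-\operatorname{dg}(B)$. By (24) and Lemma 5,

$$\|A(\mathbf c^+)-T\|_F\le2\omega\|\mathbf r\|+2\omega\|V-I\|\,b,$$

and (22) follows from (23). □

### 5.2 Convergence Rate of Algorithm II

We first prove global convergence, at a rate that depends only on $n$.

**Theorem 3** *Let $\boldsymbol\lambda^*\in\mathcal W\cap[-1,1]^n$. Then Algorithm II is well defined, and for every $k\ge0$,*

$$\|\boldsymbol\lambda(\mathbf c^k)-\boldsymbol\lambda^*\|\le\|A(\mathbf c^k)-T(\boldsymbol\lambda^*)\|_F\le9n^2\Big(1-\frac1{100\,n^{11/2}}\Big)^k. \tag{25}$$

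*In particular, for $0<\epsilon<1$, both errors are at most $\epsilon$ once $k\ge100\,n^{11/2}\ln(9n^2/\epsilon)$.*

**Proof:** The first inequality is the Hoffman–Wielandt inequality [8]. For the second, put $g_k=g(\boldsymbol\lambda^k)$ and

$$\rho_k=\|P_k^TA(\mathbf c^k)P_k-\Lambda_k\|_F,\qquad e_k=\|A(\mathbf c^k)-T(\boldsymbol\lambda^k)\|_F,\qquad u_k=\|\boldsymbol\lambda^k-\boldsymbol\lambda^*\|.$$

We show by induction that

$$\rho_k\le\theta g_k,\qquad e_k\le2\omega\theta g_k. \tag{26}$$

This holds for $k=0$, where $\rho_0=e_0=0$. Assume that it holds for $k$. Let

$$s_k=\|\boldsymbol\lambda^{k+1}-\boldsymbol\lambda^k\|=u_k-u_{k+1},\qquad b_k=\|P_k^TT(\boldsymbol\lambda^{k+1})P_k-\Lambda_{k+1}\|_F.$$

By (4), $s_k\le\theta g_k$. Using (18), we obtain

$$\sigma_k\le\rho_k+s_k\le2\theta g_k,\qquad b_k\le\sigma_k+e_k+\omega s_k\le4\omega\theta g_k. \tag{27}$$

As $\theta\le1/2700$, (7) gives $g_k\le1.001\,g_{k+1}$. So (19) holds with $\boldsymbol\lambda=\boldsymbol\lambda^{k+1}$, and the step is well defined. By (21) and (22),

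$$\rho_{k+1}\le0.9\,\theta g_{k+1},\qquad e_{k+1}\le1.6\,\omega\theta g_{k+1}. \tag{28}$$

This completes the induction.

We turn to the rate. By (21) and (27), $\rho_{k+1}\le\frac12(\rho_k+u_k-u_{k+1})$. Since $u_{k+1}\le(1-\nu)u_k$, it follows that

$$\rho_{k+1}+u_{k+1}\le\tfrac12(\rho_k+u_k+u_{k+1})\le(1-\tfrac12\nu)(\rho_k+u_k). \tag{29}$$

Both $\sigma_k$ and $s_k$ are at most $\rho_k+u_k$, so (22) and (27) give

$$e_{k+1}\le\omega(\rho_k+u_k)+\tfrac18e_k. \tag{30}$$

Let $m_k=3\sqrt n\,(1-\frac12\nu)^k$. Then $\rho_k+u_k\le m_k$ by (6) and (29), and $e_k\le2\omega m_k$ by induction from (30). Using (18) once more,

$$\|A(\mathbf c^k)-T(\boldsymbol\lambda^*)\|_F\le e_k+\omega u_k\le3\omega m_k,$$

which is (25). □

For distinct eigenvalues, the homotopy can be completed in finitely many steps, after which the rate proved in [1] takes over.

**Theorem 4** *In Theorem 3, assume also that $g(\boldsymbol\lambda^*)>0$ and that the largest admissible $t_k$ is always chosen. Then $\boldsymbol\lambda^k=\boldsymbol\lambda^*$ after $O\big(n^{11/2}\log(n/g(\boldsymbol\lambda^*))\big)$ steps. Moreover, $A(\mathbf c^k)$ converges to $T(\boldsymbol\lambda^*)$ with root-convergence rate at least $\beta$, in the sense of [15, Chap. 9].*

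**Proof:** The function $g$ is concave, so $g_k\ge\gamma\equiv\min\{g(\boldsymbol\lambda^0),g(\boldsymbol\lambda^*)\}$. The value $t_k=1$ is admissible as soon as $u_k\le\theta\gamma$, and $u_k\le3\sqrt n\,(1-\nu)^k$. This proves the first assertion.

From then on $\sigma_k=\rho_k$. By (5) and (21),

$$\rho_{k+1}\le0.44\,\rho_k,\qquad\rho_{k+1}\le\rho_k^\beta+9\omega^2\rho_k^2/g(\boldsymbol\lambda^*).$$

So $\rho_k\to0$ with order at least $\beta$. By Theorem 3 and (20),

$$\|A(\mathbf c^k)-T(\boldsymbol\lambda^*)\|_F\le\tfrac52\omega\sum_{j\ge k}\rho_j\le5\omega\rho_k,$$

and the second assertion follows. □

### 5.3 Bit Complexity

By Theorem 3, accuracy $\epsilon$ costs $O(n^{17/2}\log(n/\epsilon))$ arithmetic operations. We close this section by showing that exact real arithmetic is not needed.

**Theorem 5** *There is a deterministic algorithm which, given a rational $\boldsymbol\lambda^*\in\mathcal W$ and a rational $\epsilon\in(0,1)$, returns a rational $\mathbf c$ with*

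$$\|\boldsymbol\lambda(\mathbf c)-\boldsymbol\lambda^*\|\le\|A(\mathbf c)-T(\boldsymbol\lambda^*)\|_F\le\epsilon.$$

*The number of bit operations is polynomial in $n$, $\log(1/\epsilon)$ and the length of the input.*

**Proof:** Since $\mathcal K$ is a cone, $T(a\boldsymbol\lambda)=aT(\boldsymbol\lambda)$ for $a>0$. After dividing $\boldsymbol\lambda^*$ and $\epsilon$ by a power of two, we may assume that $\boldsymbol\lambda^*\in[-1,1]^n$.

We imitate Algorithm II with $t_k=\nu$ and $\mathbf r^k=\mathbf 0$ for $K=O(n^{11/2}\log(n/\epsilon))$ steps, enough to make the right side of (25) at most $\epsilon/2$. Below, $L$ denotes various quantities bounded by $(n/\epsilon)^{O(1)}$, with absolute constants in the exponent. By (6),

$$1/g_k\le\tfrac16n^2(1-\nu)^{-K}\le L,\qquad k\le K. \tag{31}$$

Let $\delta=(\epsilon/n)^C$ for a large absolute constant $C$. The entries of $P_0$ and of the vectors $\boldsymbol\lambda^k$ are given by elementary formulas, and can be approximated within $\delta$ in polynomial time.

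At stage $k$ we store a dyadic vector $\mathbf c^k$ and a dyadic matrix $\hat P_k$. We require that $\hat P_k$ be within $\delta$ of an orthogonal matrix $P_k$ such that $\mathbf c^k$ and $P_k$ satisfy (26). This can be arranged for $k=0$.

To advance, apply the formulas of Algorithm I, in exact rational arithmetic, to $\hat P_k$ and the approximation of $\boldsymbol\lambda^{k+1}$. Call the output $(\tilde{\mathbf c},\tilde P)$. Let $(\mathbf c^+,P^+)$ be the output for the exact data $P_k$ and $\boldsymbol\lambda^{k+1}$. Besides additions and multiplications, the step involves three kinds of inverses:

- the inverse of $J_{P_k}$, whose norm is at most $2\omega$ by Lemma 7;
- the reciprocals of eigenvalue differences, which are bounded by (31);
- the inverse of $I-\frac12Y$, whose norm is at most one.

Hence $(\tilde{\mathbf c},\tilde P)$ is within $L\delta$ of $(\mathbf c^+,P^+)$.

Define $P_{k+1}$ as the orthogonal polar factor of $\tilde P$. It is a nearest orthogonal matrix to $\tilde P$, so it is also within $L\delta$ of $P^+$. To approximate it, use the Newton–Schulz matrix $\frac12\tilde P(3I-\tilde P^T\tilde P)$. This replaces each singular value $s$ of $\tilde P$ by $1-\frac12(1-s)^2(2+s)$. Its distance from $P_{k+1}$ is therefore at most $L\delta^2\le\delta/2$. Rounding this matrix and $\tilde{\mathbf c}$ to $O(\log(1/\delta))$ bits gives $\hat P_{k+1}$ and $\mathbf c^{k+1}$.

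The resulting $\rho_{k+1}$ and $e_{k+1}$ exceed those of the exact step by at most $L\delta$. The margin between (28) and (26) is at least $0.1\,\theta g_{k+1}\ge1/L$. So (26) persists if $C$ is large. The recursions (29) and (30) acquire an additive term $L\delta$. As $K\le L$, the bound (25) increases in total by at most $L\delta\le\epsilon/2$.

Each step consists of a fixed number of matrix operations and linear solves on rational data of polynomial length. Hence the whole computation takes polynomial time. □

## 6 Examples

Two cases that can be worked by hand indicate how tight the estimates of §4 are.

**Example 1.** Let $n=3$. The space $\mathcal S$ is spanned by $(1,1)^T(1,1)$ and $(1,-1)^T(1,-1)$. In this basis the form (10) is diagonal, with entries $8(c_2+c_3)$ and $8(c_2-c_3)$. Thus

$$\mathcal K=\{A(\mathbf c):|c_3|<c_2\}.$$

For $D=\mathbf q\mathbf q^T$ with a unit vector $\mathbf q=(a,b,a)^T$, inequality (17) reduces to $\frac16\le a^2\le\frac13$. Both endpoints occur on the boundary of $\mathcal K$. Indeed, for $\mathbf c=(0,1,1)^T$ the even eigenvectors are the multiples of $(1,-2,1)^T$ and $(1,1,1)^T$.

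Some restriction such as $\mathcal K$ is necessary in Theorem 1. For $\mathbf c=(0,0,1)^T$ the eigenvalues $-1,0,1$ are distinct, but the second column of $J(\mathbf c)$ is zero.

**Example 2.** At the starting point $\mathbf c^0$, the last column of the Jacobian has entries $\pm\frac4{n+1}\sin^2\frac{i\pi}{n+1}$. Its squared norm is $6/(n+1)$. Together with Theorem 1, this gives

$$\sqrt{\frac{n+1}6}\ \le\ \sup_{A(\mathbf c)\in\mathcal K}\|J(\mathbf c)^{-1}\|\ \le\ \frac{n+1}2.$$

So polynomial growth in (15) cannot be avoided. We have not determined the exact order.
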